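# A Short Proof that Shrinkage Improves the Prediction of Ordered Random Effects

Claude

*Autonomous unpublished manuscript*

*Abstract:* Malinovsky and Rinott (2010) showed that, in a simple small area model, the ordered observations become better predictors of the ordered random effects when they are suitably shrunk toward their mean. We derive this theorem from one identity, which writes the risk as a sum of three terms, none of which is increased by the shrinkage. The proof needs no bound on the mixed moments of the two sets of order statistics, and it gives a wider range of shrinkage factors that does not depend on the number of areas. The same identity sharpens their bounds on the optimal factor and their results for two normal areas. A separate short argument proves their conjecture on the empirical best predictor.

*Key words and phrases:* Order statistics, Risk decomposition, Shrinkage, Small area estimation.

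## 1. Introduction

This note concerns the model

$$
y_i=\theta_i+e_i,\qquad \theta_i=\mu+u_i,\qquad i=1,\ldots,m, \tag{1.1}
$$

in which $m\ge2$, only the $y_i$ are observed, and $\mu$ is unknown. The area effects $u_i\sim F$ and the errors $e_i\sim G$ are mutually independent, with mean zero and finite variances $\sigma_u^2$ and $\sigma_e^2$. Nothing else is assumed about $F$ and $G$. We write

$$
\sigma^2=\sigma_u^2+\sigma_e^2>0,\qquad \gamma^*=\sigma_u^2/\sigma^2,\qquad \rho=\sqrt{\gamma^*}.
$$

The quantities to be predicted are the ordered area parameters $\theta_{(1)}\le\cdots\le\theta_{(m)}$, and the loss is the sum of squared errors.

Malinovsky and Rinott (2010; henceforth MR) studied the predictors $\gamma y_{(i)}+(1-\gamma)\bar y$, whose risk we denote by $R(\gamma)$. Their main result, Theorem 3 of that paper, states that $R(\gamma)\le R(1)$ whenever

$$
\frac{m}{m-1}\left(2\sqrt{\gamma^*}-1\right)-\frac{1}{m-1}(2\gamma^*-1)\le\gamma\le1. \tag{1.2}
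$$

Their proof is elementary. It expands the loss about $y_{(i)}$, evaluates the cross moments, bounds $E\sum\theta_{(i)}y_{(i)}$ in a lemma by the Cauchy–Schwarz inequality, and solves a quadratic inequality in $\gamma$. To strengthen the conclusion for two normal areas they use three more lemmas, along with results of Kella (1986) and Siegel (1993).

Our approach is to center and scale the two ordered vectors before comparing them. The risk then takes the form

$$
R(\gamma)=\sigma_e^2+(m-1)\sigma^2\left\{(\gamma-\rho)^2+\gamma\rho\,\Delta\right\}, \tag{1.3}
$$

where $\Delta$ is an expected sum of squares that does not involve $\gamma$. The three terms measure the errors in location, spread, and shape. Lowering $\gamma$ from $1$ leaves the first unchanged and cannot increase the third. It does not increase the second as long as $\gamma$ is at least as close to $\rho$ as $1$ is. This is the entire argument.

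All the information about the joint law of the order statistics is in $\Delta$, and the proof uses only that $\Delta\ge0$. This replaces MR's lemma, and amounts to the Cauchy–Schwarz inequality for the centered vectors. Centering is also what removes $m$ from (1.2).

The ingredients have earlier sources. Splitting a mean square error into terms for unequal means, unequal spreads, and imperfect correlation is Theil's (1966) decomposition of forecast error, and (1.3) is an instance of it. Shrinking so as to match the spread of the parameters goes back to Louis (1984) and Ghosh (1992); Jaffe, Ignatiadis and Sen (2025) treat it through optimal transport.

The closest later work is that of Guha, Roy, Malinovsky and Datta (2016), who express the optimal factor through a Wasserstein distance between two distributions related to the model. Our $\Delta$ is a multiple of the expected squared Wasserstein distance between two empirical distributions, so formula (4.2) below is of the same kind. We rely on their abstract for this comparison, and claim no priority for that formula or for its limit as $m\to\infty$.

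Section 2 fixes the notation for the predictors. Section 3 states the main theorem, followed by results that contain MR's Theorems 4, 5 and 6. All proofs are in Section 4, and none uses a result of MR.

## 2. Predictors

The variances are taken as known. In MR's notation, the three predictors of $\theta_{(i)}$ are

$$
\widehat\theta^{[1]}_{(i)}=y_{(i)},\qquad
\widehat\theta^{[2]}_{(i)}(\gamma)=\gamma y_{(i)}+(1-\gamma)\bar y,\qquad
\widehat\theta^{[3]}_{(i)}=\vartheta_i(\bar y),
$$

where $\vartheta_i(\mu)=E_\mu(\theta_{(i)}\mid\mathbf y)$. The last is the empirical best predictor. A predictor $\mathbf d=(d_1,\ldots,d_m)$ has risk $r(\mathbf d)=E\sum_i(d_i-\theta_{(i)})^2$. Thus, for every real $\gamma$,

$$
R(\gamma)=E\sum_{i=1}^m\left\{\gamma y_{(i)}+(1-\gamma)\bar y-\theta_{(i)}\right\}^2,
$$

and $R(1)$ is the risk of $\widehat{\boldsymbol\theta}^{[1]}$. The minimizer of $R$ is denoted by $\gamma^o$.

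## 3. Main results

### 3.1 General distributions F and G and general m

**Theorem 1.** *Under (1.1), if $2\sqrt{\gamma^*}-1\le\gamma\le1$, then $R(\gamma)\le R(1)$.*

The lower endpoint in (1.2) equals

$$
2\rho-1+\frac{2\rho(1-\rho)}{m-1}.
$$

Hence Theorem 1 contains MR's Theorem 3, and its range is strictly wider when $0<\gamma^*<1$.

Since $2\rho-1\le\rho^2$ always, and $2\rho-1\le0$ when $\rho\le1/2$, we have the following.

**Corollary 1.** *For every $m\ge2$, $R(\gamma)\le R(1)$ for all $\gamma\in[\gamma^*,1]$. If $\gamma^*\le1/4$, this holds for all $\gamma\in[0,1]$.*

MR proved the first assertion under the condition $\gamma^*\le(m-1)^2/(m+1)^2$. Their simulations suggested that the condition might be unnecessary, and they removed it for two normal areas. They proved the second assertion with a bound on $\gamma^*$ that depends on $m$ and is below $1/4$.

**Theorem 2.** *Under (1.1), $\gamma^*\le\gamma^o\le\sqrt{\gamma^*}$. Moreover, $R(\gamma)\le R(1)$ if and only if $2\gamma^o-1\le\gamma\le1$.*

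MR's Theorem 4 has the same lower bound on $\gamma^o$, and the larger upper bound $\rho+\rho(1-\rho)/(m-1)$.

### 3.2 Normal F and G and general m

**Theorem 3.** *Let $F$ and $G$ be normal.*

1. *For fixed variances, $\gamma^o\to\sqrt{\gamma^*}$ as $m\to\infty$.*
2. *For every $m\ge2$, $r(\widehat{\boldsymbol\theta}^{[3]})\le r(\mathbf d)$ for every predictor $\mathbf d$ whose coordinates average to $\bar y$. In particular, $r(\widehat{\boldsymbol\theta}^{[3]})\le R(\gamma)$ for all $\gamma$.*

Part 1 is the normal case of MR's Conjecture 1. With Theorem 2, it shows that the endpoint $2\sqrt{\gamma^*}-1$ in Theorem 1 is the best one that is valid for all $m$, $F$ and $G$. Part 2 proves MR's Conjecture 2. Their Theorem 6 is the case $m=2$, $\gamma=\gamma^*$.

### 3.3 Normal F and G and m = 2

**Theorem 4.** *If $F$ and $G$ are normal and $m=2$, then*

$$
\gamma^o=\frac2\pi\left\{\sqrt{\gamma^*(1-\gamma^*)}+\gamma^*\arcsin\sqrt{\gamma^*}\right\}. \tag{3.1}
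$$

*If also $\gamma^*\le(\pi-1)/(\pi+2)\approx0.4165$, then $R(\gamma)\le R(1)$ for all $\gamma\in[0,1]$.*

Together with Corollary 1, this gives all three parts of MR's Theorem 5. Their bound on $\gamma^*$ is approximately $0.4119$. Their expression for $\gamma^o$ contains an integral, and we check after the proof that it agrees with (3.1).

## 4. Appendix: Proofs

**Proof of Theorem 1.** Set

$$
A_i=\frac{y_{(i)}-\bar y}{\sigma},\qquad B_i=\frac{\theta_{(i)}-\bar\theta}{\sigma_u},\qquad \Delta=\frac1{m-1}E\sum_{i=1}^m(A_i-B_i)^2,
$$

taking $B_i=A_i$ if $\sigma_u=0$. Sorting changes neither a sum nor a sum of squares, and the sample variance is unbiased. Hence

$$
\sum A_i=\sum B_i=0,\qquad E\sum A_i^2=E\sum B_i^2=m-1.
$$

The $i$th prediction error is $\bar e+\sigma(\gamma A_i-\rho B_i)$, and $mE\bar e^{\,2}=\sigma_e^2$, so

$$
R(\gamma)=\sigma_e^2+\sigma^2E\sum(\gamma A_i-\rho B_i)^2 .
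$$

Summing the algebraic identity

$$
(\gamma A_i-\rho B_i)^2=(\gamma-\rho)(\gamma A_i^2-\rho B_i^2)+\gamma\rho\,(A_i-B_i)^2
$$

over $i$ and taking expectations gives

$$
R(\gamma)=\sigma_e^2+(m-1)\sigma^2\left\{(\gamma-\rho)^2+\gamma\rho\,\Delta\right\}. \tag{4.1}
$$

If $2\rho-1\le\gamma\le1$, then $(\gamma-\rho)^2\le(1-\rho)^2$ and $\gamma\rho\Delta\le\rho\Delta$. Thus $R(\gamma)\le R(1)$. ∎

**Proof of Theorem 2.** By (4.1), $R$ is a strictly convex parabola with vertex at

$$
\gamma^o=\rho\,(1-\Delta/2)\le\rho\le1. \tag{4.2}
$$

Its symmetry about $\gamma^o$ gives the second assertion.

The lower bound on $\gamma^o$ is trivial if $\rho=0$. Otherwise we use, as MR do, the rearrangement inequality $\sum(x_{(i)}-z_{(i)})^2\le\sum(x_i-z_i)^2$. It gives

$$
\sum(A_i-B_i)^2\le\sum(w_i-\bar w)^2,\qquad w_i=y_i/\sigma-\theta_i/\sigma_u .
$$

The $w_i$ are iid with variance $2-2\rho$. Hence $\Delta\le2-2\rho$, and $\gamma^o\ge\rho^2$. ∎

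**Proof of Theorem 3.** For Part 1 we may assume $\rho>0$. Both $A_i$ and $B_i$ are then distributed as $Z_{(i)}-\bar Z$ for a standard normal sample $Z_1,\ldots,Z_m$. Therefore $E(A_i-B_i)^2=\operatorname{Var}(A_i-B_i)\le4\operatorname{Var}A_i$, and

$$
0\le\Delta\le4\left\{1-\frac1{m-1}\sum_{i=1}^m\left(EZ_{(i)}\right)^2\right\}.
$$

Hoeffding (1953) proved that $m^{-1}\sum(EX_{(i)})^2\to EX_1^2$ for an iid sample with a finite second moment. So $\Delta\to0$, and (4.2) applies.

For Part 2, write $\theta_i=\gamma^*y_i+(1-\gamma^*)\mu+\xi_i$, where $\xi_i=(1-\gamma^*)u_i-\gamma^*e_i$. The vector $\boldsymbol\xi$ has mean zero, and its law does not involve $\mu$. It is uncorrelated with $\mathbf y$, and so independent of $\mathbf y$ by normality. It follows that $\vartheta_i(\mu)$ is $(1-\gamma^*)\mu$ plus a function of $\mathbf y$ alone. Thus, for every $i$,

$$
\widehat\theta^{[3]}_{(i)}-\vartheta_i(\mu)=(1-\gamma^*)(\bar y-\mu)=:\delta .
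$$

Also, the $\vartheta_i(\mu)$ average to $E_\mu(\bar\theta\mid\mathbf y)=\bar y-\delta$. If the $d_i$ average to $\bar y$, then the differences $d_i-\vartheta_i(\mu)$ average to $\delta$, and their squares sum to at least $m\delta^2$. Conditioning on $\mathbf y$, we obtain

$$
r(\mathbf d)=r(\boldsymbol\vartheta(\mu))+E\sum\{d_i-\vartheta_i(\mu)\}^2\ge r(\boldsymbol\vartheta(\mu))+mE\delta^2=r(\widehat{\boldsymbol\theta}^{[3]}). \qquad ∎
$$

The last step is the usual argument for Bayes prediction under a benchmarking constraint; see Datta, Ghosh, Steorts and Maples (2011).

**Proof of Theorem 4.** The case $\rho=0$ follows from Theorem 2, so let $\rho=\sin\alpha$ with $0<\alpha\le\pi/2$. The variables

$$
X=\frac{y_1-y_2}{\sigma\sqrt2},\qquad W=\frac{\theta_1-\theta_2}{\sigma_u\sqrt2}
$$

are jointly normal and standardized, with correlation $\rho$. We have $A_2=-A_1=|X|/\sqrt2$ and $B_2=-B_1=|W|/\sqrt2$. Hence $\Delta=2-2E|XW|$, and (4.2) becomes $\gamma^o=\rho\,E|XW|$.

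This moment is classical (Nabeya (1951)). We include the computation in polar coordinates, a method also used by Wellner and Smythe (2002). Represent $X=S\cos t$ and $W=S\sin(t+\alpha)$, with $S^2\sim\chi^2_2$ independent of the uniform angle $t$. Then $XW=\tfrac12S^2\{\sin(2t+\alpha)+\sin\alpha\}$, and

$$
E|XW|=\frac1\pi\int_{-\pi/2}^{\pi/2}|\sin s+\sin\alpha|\,ds=\frac2\pi(\cos\alpha+\alpha\sin\alpha).
$$

This proves (3.1).

For the second assertion, Theorem 2 shows that it suffices to prove $\gamma^o\le1/2$. Put $x=1-2\gamma^*=\cos2\alpha$, which lies in $[0,1]$ under the stated bound. By (3.1) and the inequalities $\sqrt{1-x^2}\le1-x^2/2$ and $\arcsin x\ge x$,

$$
\begin{aligned}
\pi\gamma^o&=\sqrt{1-x^2}+\frac{1-x}{2}\left(\frac\pi2-\arcsin x\right)\\
&\le1-\frac{x^2}2+\frac{1-x}2\left(\frac\pi2-x\right)
=\frac{1+(\pi+2)\gamma^*}{2}\le\frac\pi2. \qquad ∎
\end{aligned}
$$

**Remark.** With $\Phi$ and $\varphi$ the standard normal distribution function and density, MR write the optimal factor as

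$$
\gamma^*(4\psi-1)+\frac2\pi(1-\gamma^*)\sqrt{\gamma^*(1-\gamma^*)},\qquad \psi=\int_0^\infty t^2\,\Phi(t\tan\alpha)\,\varphi(t)\,dt .
$$

For independent standard normal $Z_1$ and $Z_2$, polar coordinates give

$$
\psi=E\left(Z_1^2;\ Z_1>0,\ Z_2<Z_1\tan\alpha\right)=\frac1\pi\int_{-\pi/2}^{\alpha}\cos^2s\,ds=\frac14+\frac{\alpha+\sin\alpha\cos\alpha}{2\pi}.
$$

Substituting this into their expression yields (3.1).
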